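# A Short Proof of Practical Feedback Linearisation for Nonlinear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mellone and Scarciotti proposed a hybrid controller for systems in stochastic normal form, which estimates the Brownian increments from state samples and offsets them with impulses. Their main theorem states that, as the sampling period vanishes, the closed loop converges in probability to the idealistic one, in which the control cancels the noise exactly. We give a short, self-contained proof. Including the pending impulse in the error removes its jumps, and the theorem then follows from one Itô–Gronwall estimate. The convergence is uniform on bounded time intervals on which the idealistic solution exists, and the original persistence of excitation assumption is not needed. The new input of the linearised system is assumed locally bounded, locally Lipschitz in the state and continuous at almost every time.

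## I. Introduction

Feedback linearisation turns a nonlinear deterministic system into a linear one through a change of coordinates and a state feedback. The problem was studied in [1] and [2], and a textbook account is given in [3]. Canonical forms for stochastic systems were considered, for instance, in [4].

In [5] Mellone and Scarciotti developed a path-wise version of this theory. Exact linearisation of their normal form requires a feedback of the white noise, so they call it *idealistic*. They replace it with a causal controller which estimates each Brownian increment at the end of a sampling period and compensates for it with a jump. The estimator comes from their work on linear systems [6]; see also [7] and [8]. Their main result, [5, Theorem 2], states that the causal closed loop converges in probability to the idealistic one. In this paper we give a simpler proof of that theorem.

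The only earlier proof known to us is the one in [5], which has three stages. A truncation estimate for the Euler scheme is used to obtain a convergence lemma for the estimator. The lemma is then applied at the sampling times. Further Euler expansions deal with the times in between.

Our argument follows instead the state that would result if the controller jumped immediately. This process is continuous, and the noise to be compensated cancels algebraically from its differential, up to the variation of the coefficients within one period. This has three consequences. 1) No convergence lemma for the estimator and no truncation estimate are needed. 2) All times and all components of the state, including the internal ones, are covered by a single estimate. Its only tools are Itô's formula, Itô's isometry and the inequalities of Gronwall and Markov. 3) The diffusion vector field need not be bounded away from zero.

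The ingredients have precedents. Stopping on a compact set and applying Gronwall's inequality is the usual way to analyse Euler approximations with locally Lipschitz coefficients [9], [10], [11]. Including a pending correction in the state is a continuous-time analogue of the virtual iterates used for error feedback in optimisation [12], [13]. Lyapunov functions containing a sampling error which is periodically reset are common in sampled-data control [14]. Our contribution is to apply these ideas to the controller of [5].

Section II recalls the normal form. Section III describes the controller and proves the theorem, and Section IV applies it to output tracking. Section V examines a scalar example, and Section VI concludes.

**Notation.** The Euclidean norm is $|\cdot|$, and $s\wedge t=\min\{s,t\}$. The pseudo-inverse of a column vector $L$ is $L^\dagger=L^\top/|L|^2$ if $L\ne0$, and $L^\dagger=0$ otherwise. The process $\mathcal W_t$ is a scalar Brownian motion on a filtered probability space satisfying the usual conditions, with probability $\mathfrak P$ and expectation $\mathbb E$. Stochastic integrals are Itô integrals. Paths are right-continuous, and $z_{t^-}$ is the left limit. Thus our $t_k^-$ and $t_k$ correspond to $t_k$ and $t_k^+$ in [5].

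## II. Preliminaries

Consider the single-input, single-output system with smooth coefficients
$$
dx_t=(f(x_t)+g(x_t)u)\,dt+l(x_t)\,d\mathcal W_t,\qquad y_t=h(x_t). \tag{1}
$$
As in [5, Theorem 2], the system is given together with its *stochastic normal form*. That is, $\Phi=(\phi_1,\dots,\phi_n)^\top$ is a smooth diffeomorphism from an open subset of $\mathbb R^n$ onto an open set $Z$, and in the coordinates $z=\Phi(x)$ the system reads
$$
\begin{aligned}
dz_i&=z_{i+1}\,dt,\qquad i=1,\dots,r-1,\\
dz_r&=(c_d(z_t)+b(z_t)u)\,dt+c_s(z_t)\,d\mathcal W_t,\\
d\eta_t&=p_d(z_t)\,dt+p_s(z_t)\,d\mathcal W_t.
\end{aligned}\tag{2}
$$
Here $y=z_1$, $\eta=(z_{r+1},\dots,z_n)^\top$, the coefficients are smooth, and $b\ne0$ on $Z$. By Itô's formula,
$$
c_s=HL,\qquad H=(\partial_x\phi_r)\circ\Phi^{-1},\qquad L=l\circ\Phi^{-1}. \tag{3}
$$

The idealistic control is $u^{lin}=(v-c_d-c_s\xi_t)/b$, where $\xi_t$ is the white noise and $v$ is a new input. Its closed loop is
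$$
dz^{lin}_t=\alpha(t,z^{lin}_t)\,dt+\beta(z^{lin}_t)\,d\mathcal W_t, \tag{4}
$$
where $\alpha=(z_2,\dots,z_r,v,p_d^\top)^\top$ and $\beta=(0,\dots,0,p_s^\top)^\top$.

The regularity of $v$ is left implicit in [5]. Some regularity is necessary (see Section V), and we use the following.

**Assumption 1.** The input $v=v(t,z)$ is Borel measurable. On every set $[0,T]\times Q$, with $Q\subset Z$ compact, it is bounded and Lipschitz in $z$ uniformly in $t$. For almost every $t$, it is continuous at every point $(t,z)$.

This covers smooth state feedbacks, piecewise continuous signals and the stabilising and tracking laws of [5]. Random signals are treated in Remark 3.

We fix an initial state $z_0\in Z$. An Itô equation with locally bounded, locally Lipschitz coefficients has a unique solution until it leaves every compact subset of its domain ([15, Theorem 5.2.1], applied to truncated coefficients). We denote by $\theta\in(0,\infty]$ the lifetime in $Z$ of the solution of (4).

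## III. Practical Linearisation via State Feedback

In this section we recall the problem and the controller of [5], and then prove convergence.

**Problem 1** (Practical Feedback Linearisation, [5, Problem 2])**.** Find a causal control, depending on a sampling period $\varepsilon$, under which the solution of (2) starting at $z_0$ satisfies
$$
\lim_{\varepsilon\to0}\mathfrak P\big(|z_t-z_t^{lin}|\ge\sigma\big)=0
$$
for every $\sigma>0$ and every $t$ at which $z_t^{lin}$ exists almost surely.

### A. Hybrid control law

Let $t_k=k\varepsilon$ and let $B$ be the $r$-th unit vector of $\mathbb R^n$. Between sampling times the controller applies $u^{zn}=(v-c_d)/b$. In the two sets of coordinates, the resulting flow is
$$
\begin{aligned}
dz_t&=\alpha(t,z_t)\,dt+\big(\beta(z_t)+Bc_s(z_t)\big)\,d\mathcal W_t,\\
dx_t&=F(t,z_t)\,dt+L(z_t)\,d\mathcal W_t,
\end{aligned}\tag{5}
$$
where $F(t,z)=f(\Phi^{-1}(z))+g(\Phi^{-1}(z))\,u^{zn}(t,z)$.

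At time $t_k$, $k\ge1$, the controller computes the estimate
$$
\Delta\widehat W_\varepsilon(k)=L(z_{t_{k-1}})^\dagger\big[x_{t_k^-}-x_{t_{k-1}}-\varepsilon F(t_{k-1},z_{t_{k-1}})\big] \tag{6}
$$
and produces the jump
$$
z_{t_k}=z_{t_k^-}-Bc_s(z_{t_{k-1}})\,\Delta\widehat W_\varepsilon(k). \tag{7}
$$
Following [5], the dynamics (5)–(7) is what is meant by applying the impulsive control
$$
\hat u^{lin}_t=u^{zn}(t,z_t)-\sum_{k\ge1}\frac{c_s(z_{t_{k-1}})\,\Delta\widehat W_\varepsilon(k)}{b(z_{t_k^-})}\,\delta(t-t_k). \tag{8}
$$
The solution is constructed one period at a time. It ends if it leaves every compact subset of $Z$, or immediately after a jump to a point outside $Z$. From then on we set $|z_t-z_t^{lin}|=\infty$, so existence of the hybrid solution is part of what we prove.

*Remark 1.* In [5] the estimator is defined before jumps are introduced. We apply it to each interval of flow, from just after one jump to just before the next, as the one-step expansion in [5] also requires. Section V shows that convergence can fail if the previous jump is left in the measured increment.

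### B. Convergence to the idealistic dynamics

**Theorem 1.** Consider system (2) with the control (8), and let Assumption 1 hold. Then, for all $T>0$ and $\sigma>0$,
$$
\lim_{\varepsilon\to0}\mathfrak P\Big(T<\theta,\ \sup_{0\le t\le T}|z_t-z_t^{lin}|>\sigma\Big)=0. \tag{9}
$$
In particular, $\hat u^{lin}_t$ solves Problem 1.

*Proof.* *Removing the jumps.* Let $K=c_sL^\dagger$. By (3), $K=HLL^\dagger$, and $LL^\dagger$ is the orthogonal projector onto the span of $L$. Hence, even where $L=0$,
$$
KL=c_s,\qquad |K|\le|H|. \tag{10}
$$
Let $\underline t=\varepsilon\lfloor t/\varepsilon\rfloor$ be the latest sampling time, write $K_t=K(z_{\underline t})$, and define
$$
\rho_t=x_t-x_{\underline t}-(t-\underline t)F(\underline t,z_{\underline t}),\qquad
e_t=z_t-BK_t\rho_t-z_t^{lin}.
$$
At sampling times this means $\rho_{t_k}=0$ and $e_{t_k}=z_{t_k}-z^{lin}_{t_k}$. The jump (7) reads $z_{t_k}=z_{t_k^-}-BK_{t_{k-1}}\rho_{t_k^-}$, so $e_t$ is continuous.

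Write $\tilde F_t=F(t,z_t)-F(\underline t,z_{\underline t})$, and define $\tilde c_t$ and $\tilde L_t$ from $c_s$ and $L$ in the same way. By (10), $c_s(z_t)-K_tL(z_t)=\tilde c_t-K_t\tilde L_t$. Between sampling times $K_t$ is constant, so (4) and (5) give
$$
\begin{aligned}
d\rho_t&=\tilde F_t\,dt+L(z_t)\,d\mathcal W_t,\\
de_t&=\big[\alpha(t,z_t)-\alpha(t,z_t^{lin})-BK_t\tilde F_t\big]dt\\
&\quad+\big[\beta(z_t)-\beta(z_t^{lin})+B(\tilde c_t-K_t\tilde L_t)\big]d\mathcal W_t.
\end{aligned}\tag{11}
$$

*Localisation.* Let $D_j=\{z:|z|\le j,\ \operatorname{dist}(z,\mathbb R^n\setminus Z)\ge1/j\}$, and let $\Omega_j$ be the event that $z^{lin}$ stays in $D_j$ throughout $[0,T]$. These events do not depend on $\varepsilon$ and increase to $\{T<\theta\}$. It therefore suffices to prove (9) with $\Omega_j$ in place of $\{T<\theta\}$, for fixed large $j$ and $\sigma<1/j$. The closed $\sigma$-neighbourhood $Q$ of $D_j$ is then a compact subset of $Z$. Define the stopping time
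$$
\tau=T\wedge\inf\{t\ge0:\ z_t^{lin}\notin D_j\ \text{ or }\ |z_t-z_t^{lin}|>\sigma\}.
$$
Both solutions lie in $Q$ before $\tau$, so both are defined at $\tau$ as well.

Take $\varepsilon\le1$, and let $C$ denote positive constants independent of $\varepsilon$. On $Q$ the maps $\alpha,\beta,F,c_s,L$ are bounded and Lipschitz in $z$, uniformly in $t\le T$, and $K$ is bounded by (10). Moreover, $\Phi$ is Lipschitz on the compact set $\Phi^{-1}(Q)$. Thus $e_t$ and $\rho_t$ are bounded by $C$ on $[0,\tau]$, and
$$
\begin{aligned}
|z_t-z_t^{lin}|&\le|e_t|+C|\rho_t| &&(t\le\tau),\\
|z_t-z_{\underline t}|&\le C|x_t-x_{\underline t}|\le C(|\rho_t|+\varepsilon)&&(t<\tau).
\end{aligned}\tag{12}
$$
Consequently, for $t<\tau$, both square brackets in (11) have norm at most $C(|e_t|+|\rho_t|+\omega_\varepsilon(t))$, where
$$
\omega_\varepsilon(t)=\varepsilon+\max_{z\in Q}|v(t,z)-v(\underline t,z)|.
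$$
By Assumption 1 and compactness of $Q$, $\omega_\varepsilon$ is uniformly bounded on $[0,T]$ and tends to zero almost everywhere. Hence $\gamma_\varepsilon:=\varepsilon+\int_0^T\omega_\varepsilon(t)^2dt\to0$.

*The estimate.* Let $V_t=|e_t|^2+|\rho_t|^4$. Then $V_0=0$, and $V$ cannot increase at a jump, because $e$ is continuous and $\rho$ is reset to zero. Between jumps and before $\tau$, Itô's formula and (11) bound the drift of $V$ by
$$
C\big(|e_t|^2+|\rho_t|^2+\omega_\varepsilon(t)^2\big)+4|\rho_t|^3|\tilde F_t|+6|\rho_t|^2|L(z_t)|^2
\le C\big(V_t+|\rho_t|^2+\omega_\varepsilon(t)^2\big).
$$
The diffusion coefficient of $V$ is bounded before $\tau$, so its stopped stochastic integral has zero mean. By (11) and Itô's isometry,
$$
\mathbb E\big[\mathbf 1_{t<\tau}|\rho_t|^2\big]\le\mathbb E\,\Big|\int_{\underline t}^t\mathbf 1_{s<\tau}\big(\tilde F_s\,ds+L(z_s)\,d\mathcal W_s\big)\Big|^2\le C\varepsilon.
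$$
Therefore
$$
\mathbb E V_{t\wedge\tau}\le C\int_0^t\mathbb E V_{s\wedge\tau}\,ds+C\gamma_\varepsilon,\qquad 0\le t\le T,
$$
and Gronwall's inequality yields $\mathbb E V_\tau\le C\gamma_\varepsilon$.

If $\Omega_j$ occurs and $\sup_{t\le T}|z_t-z^{lin}_t|>\sigma$, then $|z_\tau-z^{lin}_\tau|\ge\sigma$ by right-continuity. By (12), this forces $V_\tau\ge\min\{(\sigma/2)^2,(\sigma/(2C))^4\}$. Markov's inequality now gives
$$
\mathfrak P\Big(\Omega_j\cap\Big\{\sup_{t\le T}|z_t-z_t^{lin}|>\sigma\Big\}\Big)\le C\gamma_\varepsilon\to0.\qquad\square
$$

*Remark 2.* The original theorem assumes that $|L|$ is bounded away from zero at the sampling times [5, Assumption 2], in order to bound $L^\dagger$. The jump, however, involves only the product $c_sL^\dagger$, which is locally bounded by (10). This product may be discontinuous, but that is harmless because it is frozen over each period.

*Remark 3.* Theorem 1 also holds for $v(t,z)+w_t$, where $w_t$ is an adapted right-continuous signal with left limits which does not depend on $\varepsilon$. Add to $\Omega_j$ the condition $\sup_{t\le T}|w_t|\le j$, stop also when $|w_t|>j$, and add $\min\{2j,|w_t-w_{\underline t}|\}$ to $\omega_\varepsilon(t)$. Each path of $w$ has at most countably many jumps, so $\mathbb E\gamma_\varepsilon\to0$ by bounded convergence. The proof then applies with $\mathbb E\gamma_\varepsilon$ in place of $\gamma_\varepsilon$.

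*Remark 4.* The proof also settles three points at which the argument in [5] needs further justification. First, [5, Lemma 3] treats the one-step estimation error as being of order $\varepsilon^2$, whereas it can be of order $\varepsilon$ (see Section V). Second, that lemma concerns a fixed integrand, but it is applied to $c_s(z_t)$, which depends on $\varepsilon$. Third, errors in $z_r$ propagate through $v$ and through the internal dynamics, which calls for a stability estimate. The first two points do not arise here, and the Gronwall step deals with the third.

## IV. Asymptotic Output Tracking

Let $y_R$ be a reference signal of class $C^r$. As in [5], choose
$$
v(t,z)=y_R^{(r)}(t)-\sum_{i=1}^r a_{i-1}\big(z_i-y_R^{(i-1)}(t)\big), \tag{13}
$$
where all roots of $s^r+a_{r-1}s^{r-1}+\dots+a_0$ have negative real part.

**Corollary 1.** Consider system (2) with the control (8), (13), and suppose that $\theta=\infty$ almost surely. For every $\sigma>0$ there exists $t_\sigma\ge0$ such that, for every $T>t_\sigma$,
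$$
\lim_{\varepsilon\to0}\mathfrak P\Big(\sup_{t_\sigma\le t\le T}|y_t-y_R(t)|>\sigma\Big)=0.
$$

*Proof.* By (4) and (13), the idealistic tracking error solves a deterministic, exponentially stable linear equation. Its modulus is therefore at most $\sigma/2$ from some time $t_\sigma$ onwards. The input (13) satisfies Assumption 1, so Theorem 1, applied with $\sigma/2$, gives the result. $\square$

## V. Illustrative Example

Consider the scalar system $dx_t=u\,dt+l(x_t)\,d\mathcal W_t$ with $y=z=x$. Here $c_s=L=l$ and $F=v$. Whenever $l(x_{t_{k-1}})\ne0$, equations (6) and (7) reduce to
$$
x_{t_k}=x_{t_{k-1}}+\varepsilon\,v(t_{k-1},x_{t_{k-1}}). \tag{14}
$$
The sampled closed loop is thus Euler's method for the idealistic equation $\dot x=v$. Write $\Delta W(k)=\mathcal W_{t_k}-\mathcal W_{t_{k-1}}$. Four special cases explain the formulation adopted above.

*The horizon in (9) must be bounded.* For $l=1$, $v=x$ and $x_0=1$, the error at time $t_k$ has modulus $\exp(k\varepsilon)-(1+\varepsilon)^k$. This is unbounded in $k$ for every $\varepsilon>0$.

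*The input needs some regularity in time.* Let $l=1$ and let $v(t)$ be the indicator function of the rationals. The idealistic solution is constant, but (14) gives $x_{t_k}=x_0+t_k$ for every rational $\varepsilon$.

*The previous jump must be excluded from the measured increment.* Let $l=1$, $v=0$ and $x_{0^-}=x_0=0$, and replace (6) by $x_{t_k^-}-x_{t_{k-1}^-}$. The estimates telescope, giving $x_{t_k^-}=\mathcal W_{t_k}-x_{t_{k-1}^-}$. Hence $x_{t_k^-}=\Delta W(k)+\Delta W(k-2)+\cdots$. This is a centred Gaussian variable with variance at least $t_k/2$, while the idealistic solution is zero.

*The estimation error can be of order $\varepsilon$.* Let $l(x)=x$, $v=0$ and $x_0=1$. Then $x_{t_k}=1$ for all $k$, and $\Delta\widehat W_\varepsilon(k)=\exp(\Delta W(k)-\varepsilon/2)-1$. By Taylor expansion, $(\Delta\widehat W_\varepsilon(k)-\Delta W(k))/\varepsilon$ converges in law to $(N^2-1)/2$, where $N$ is standard normal.

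## VI. Conclusions

We have proved the practical feedback linearisation theorem of Mellone and Scarciotti by including the pending impulse in the error and estimating the single quantity $|e_t|^2+|\rho_t|^4$. For inputs satisfying Assumption 1, the whole state converges in probability, uniformly on bounded intervals on which the idealistic solution exists. No excitation condition on the noise is required.
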